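\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\T{{\mathbb T}}
\def\C{{\mathbb C}}
\def\G{{\mathcal G}}
\def\Sw{{\mathcal S}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Phase retrieval from a single line]{Stable Gabor phase retrieval in Gaussian shift-invariant spaces from a single line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A signal in the complex Gaussian shift-invariant space $V_\beta^\infty(\varphi)$ can be recovered from its spectrogram on infinitely many vertical lines. One vertical or horizontal line is not enough. We ask what happens on one slanted line, and find that the answer is governed by an explicit number $T$ depending on the slope. The line determines every signal if and only if $T<1$. In that case it controls the entire spectrogram by a global Lipschitz estimate, without any connectedness assumption. Equispaced samples on the line have a different threshold. For $T<\frac12$ they give uniqueness and stability at all sampling rates outside a set of finite measure, whereas for $T>\frac12$ uniqueness fails at every rate. For a single Fresnel diffraction pattern, the two thresholds are one half and one quarter of the Talbot distance.
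\end{abstract}

\maketitle

\section{Introduction}

In a phase retrieval problem one observes the modulus of a linear transform of a function $f$, and tries to find $f$ up to a constant of modulus one. We consider signals in the Gaussian shift-invariant spaces
$$
V_\beta^p(\varphi)=\Big\{\sum_{k\in\Z}c_k\varphi(\cdot-\beta k): c\in\ell^p(\Z)\Big\},\qquad \varphi(t)=e^{-\frac{t^2}{2\sigma^2}},
$$
with complex coefficients. The observations are values of the spectrogram $|\G f|^2$, where
$$
\G f(x,\omega)=\int_\R f(t)\varphi(t-x)e^{-2\pi i\omega t}\,dt .
$$

Gr\"ochenig \cite{Gr} showed that real-valued elements of $V_\beta^\infty(\varphi)$ are determined by sufficiently dense samples of their modulus, and that complex-valued ones are not. Grohs and Liehr proved uniqueness for complex signals from spectrogram samples on certain two-dimensional lattices \cite{GLinj}. In \cite{GL} they obtained an inversion formula and stability estimates from the spectrogram on the vertical lines $\frac\beta2\Z\times\R$. Cheng, Wu and Xian \cite{CWX} extended this theory to linear canonical transforms and improved its constants. In these three papers, exact recovery uses infinitely many frequencies at each position of the window.

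For other signal classes, a few lines are known to suffice. Jaming \cite{Ja} proved that an entire function of finite order is determined by its modulus on two lines whose angle is an irrational multiple of $\pi$. Liehr \cite{Li} characterized the families of parallel lines that do Gabor phase retrieval in $L^2(\R)$; at least three lines are needed. Wellershoff \cite{We} showed that samples on two horizontal lines determine band-limited signals. As for discrete sets, no lattice works for all of $L^2(\R)$ \cite{AW,GLbar}, although some uniformly discrete sets do \cite{DGLT}.

The present article starts from a contrast that is visible in \cite{GL}. Infinitely many vertical lines determine a signal in $V_\beta^\infty(\varphi)$, but the horizontal axis does not. \emph{Can one line in some other direction be enough?} The closest result we know is due to Jaming \cite[Section 5]{Ja}: the modulus of one fractional Fourier transform distinguishes \emph{finite} sums of Gaussians. It does not address infinite sums, stability or sampling. We treat all three, and each turns out to have a sharp threshold.

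\subsection{Notation}

We call $c$ the defining sequence of $f=\sum c_k\varphi(\cdot-\beta k)$. Two functions agree up to a global phase if $f=\tau g$ for some $\tau\in\T=\{|z|=1\}$. A subset of $\R^2$ is a \emph{uniqueness set} for a class of signals if any two members of the class whose spectrograms coincide on it agree up to a global phase. As in \cite{GL}, we write $f_\omega=f(\cdot-\omega)\overline f$ for the tensor product, and $\|F\|_{\frac\beta2,p}$ for the $\ell^p$-norm of the sequence $(\|F(\frac\beta2n,\cdot)\|_{L^1(\R)})_{n\in\Z}$.

Throughout, we fix a line
$$
\mathcal L=\{(x,\omega_0+\kappa x):x\in\R\},\qquad \kappa\neq0,
$$
and define its \emph{Talbot number} by
\begin{equation}\label{eq:T}
T=\frac{8\pi^2\sigma^4|\kappa|}{\beta^2(1+4\pi^2\sigma^4\kappa^2)} .
\end{equation}
For $f\in V_\beta^\infty(\varphi)$, the function $e^{2\pi^2\sigma^2\omega^2}|\G f(x,\omega)|^2$ has period $\frac2\beta$ in $\omega$; see \eqref{eq:gabor}. To remove the Gaussian decay along $\mathcal L$, let $\langle\omega\rangle\in[-\frac1\beta,\frac1\beta)$ be the representative of $\omega$ modulo $\frac2\beta$, and put
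$$
\Sw f(x)=|\G f(x,\langle\omega_0+\kappa x\rangle)|^2 .
$$
This is the spectrogram on $\mathcal L$ times a known positive function. It is also what one records by observing one frequency at a time, while that frequency sweeps repeatedly through a fixed band. Implicit constants may depend on $\sigma$, $\beta$ and $\kappa$.

\subsection{Main results}

Our first result decides uniqueness for every slanted line.

\begin{theorem}\label{thmA}
\begin{enumerate}
\item $\mathcal L$ is a uniqueness set for $V_\beta^\infty(\varphi)$ if and only if $T<1$.
\item For $1\le p<\infty$, it is a uniqueness set for $V_\beta^p(\varphi)$ if and only if $T\le1$.
\item If $T\ge1$, it is a uniqueness set for the signals with $c_k=o(e^{-(T-1)\beta^2k^2/(4\sigma^2)})$. This is false with $O$ in place of $o$.
\end{enumerate}
\end{theorem}

For example, take $\varphi(t)=e^{-\pi t^2}$ and $\beta=1$, as in the numerical experiments of \cite{GL}. A line at angle $\psi$ then has $T=|\sin2\psi|$, so every direction works except the two axes and the two diagonals. If $\beta>\sqrt{2\pi}\,\sigma$, every slanted line works.

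Whenever one line determines the signals in $V_\beta^\infty(\varphi)$, it is quantitatively as good as all the lines of \cite{GL} together.

\begin{theorem}\label{thmB}
Let $T<1$ and $1\le p\le\infty$. Then for all $f,g\in V_\beta^\infty(\varphi)$,
$$
\big\||\G f|^2-|\G g|^2\big\|_{L^p(\R^2)}\lesssim\big\||\G f|^2-|\G g|^2\big\|_{\frac\beta2,p}\asymp\|\Sw f-\Sw g\|_{L^p(\R)} .
$$
\end{theorem}

The constants do not depend on $f$ and $g$. Hence the stability theorems \cite[Theorem 1.2]{GL} and \cite[Theorem 4.2]{CWX} for the Gabor transform hold, up to a constant factor, with the data from one line.

We next sample $\Sw f$ on a progression $X=x_1+\alpha\Z$, $\alpha>0$. Let $\varrho=(\alpha\beta|\kappa|)^{-1}$ be the normalized sampling rate, and consider the condition
\[
|\ell-n\varrho|\ge\ell^{-2}\quad\text{for all integers }\ell,n\ge1. \tag{\textbf{D}}
\]
The numbers $\varrho\ge2$ that violate it form a set of measure at most $\sum_{\ell}\sum_{n\le\ell}2/(n\ell^2)<\infty$. The numbers $N+\sqrt2$ with integer $N\ge2$ satisfy it.

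\begin{theorem}\label{thmC}
\begin{enumerate}
\item Let $T<\frac12$. There are $\varrho_0$ and $C$, depending only on $\sigma,\beta,\kappa$, with the following property. If $\varrho\ge\varrho_0$ satisfies \textbf{(D)}, then for all $f,g\in V_\beta^\infty(\varphi)$ and $\omega\in\R$,
$$
\|f_\omega-g_\omega\|_{L^\infty(\R)}\le C(1+|\omega|)^3e^{\frac{\omega^2}{4\sigma^2}}\sup_{x\in X}|\Sw f(x)-\Sw g(x)| .
$$
In particular, the samples $\Sw f|_X$ determine $f$ up to a global phase.
\item If $T>\frac12$, or if $\varrho$ is rational, there are $f,g\in V_\beta^1(\varphi)$ with $\Sw f=\Sw g$ on $X$ that do not agree up to a global phase.
\end{enumerate}
\end{theorem}

Thus for $T<\frac12$ one sample per window position suffices, at a rate that depends neither on the signal nor on the accuracy. For $\frac12<T<1$ the line is Lipschitz stable, and yet no progression on it, however fine, gives uniqueness. Corollary \ref{cor:P} turns part (1) into an estimate for $f$ itself under the connectedness condition \textbf{(P)} of \cite{GL}.

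The last result explains the name of $T$. Let $\mathcal D_t$ be the Fresnel propagator, that is, the Fourier multiplier $e^{-\pi it\xi^2}$. It reproduces every $\beta$-periodic function at the \emph{Talbot distance} $t=2\beta^2$; see \cite{BK}.

\begin{theorem}\label{thmD}
Let $t\ne0$. The modulus $|\mathcal D_tf|$ determines every $f\in V_\beta^\infty(\varphi)$, within this space and up to a global phase, if and only if $|t|<\beta^2$. In that case, signals $f,g$ with defining sequences $c,d$ satisfy
$$
\sup_{j,k}e^{-a_t(j-k)^2}|c_j\overline{c_k}-d_j\overline{d_k}|\asymp_{\sigma,\beta,t}\big\||\mathcal D_tf|^2-|\mathcal D_tg|^2\big\|_{L^\infty(\R)},
$$
where $a_t=\pi^2\sigma^2\beta^2/(4\pi^2\sigma^4+t^2)$. If $|t|<\beta^2/2$, the samples on $\alpha\Z$ give uniqueness for all $1/\alpha$ outside a set of finite measure. If $|t|>\beta^2/2$, they give uniqueness for no $\alpha$.
\end{theorem}

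Neither threshold depends on $\sigma$. Up to rescaling, $|\mathcal D_{\tan\psi}f|$ is the modulus of the fractional Fourier transform of order $\psi$. So Jaming's theorem on finite sums extends to $V_\beta^\infty(\varphi)$ exactly when $0<|\tan\psi|<\beta^2$.

Our constants come from compactness and are not explicit. For irrational $\varrho$, Theorem \ref{thmC} leaves open the case $T=\frac12$ and, when $T<\frac12$, the rates that are below $\varrho_0$ or violate \textbf{(D)}.

\subsection{Outline}

Section \ref{sec:prelim} reduces all four theorems to one problem about periodic entire functions. Section \ref{sec:line} proves Theorems \ref{thmA} and \ref{thmB}, and Section \ref{sec:samples} proves Theorems \ref{thmC} and \ref{thmD}. Two auxiliary proofs are in the Appendix.

Several tools are borrowed. The use of a complex period together with Jensen's formula comes from \cite{GRS}, and reflection in lines is used in \cite{Ja,Li,We}. Here their combination produces elliptic functions. The stability proofs use weak limits in the manner of Beurling \cite{Be}. To keep those limits nondegenerate, we normalize a rank-two matrix at a dominant entry. This is akin to the maximal volume principle \cite{GT} and to the reduction to orthogonal pairs in \cite{FOPT}.

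\section{Preliminaries on Gaussian shift-invariant spaces}\label{sec:prelim}

\subsection{Periodic entire functions}\label{sec:model}

Fix $\zeta=a+ib$ with $a>0$ and $b\ne0$, and set
\begin{equation}\label{eq:lattice}
\varpi=\frac{\pi i}{2\zeta},\qquad T=|\re\varpi|=\frac{\pi|b|}{2|\zeta|^2},\qquad \Gamma=\varpi\Z+\overline\varpi\Z=\varpi\Z+2T\Z .
\end{equation}
Then $\Gamma$ is a lattice in $\C$. Let $\mathcal E$ be the space of entire functions with period $\varpi$. We write its elements as $F(z)=\sum_nF_ne^{4\zeta nz}$. In statements about this setting, constants depend on $\zeta$.

A \emph{pair} consists of two sequences $u,v\in\ell^\infty(\Z)$. It is \emph{trivial} if $u$ and $v$ are linearly dependent over $\R$. To a pair we attach the functions $U,V\in\mathcal E$ with $U_k=u_ke^{-2ak^2}$ and $V_k=v_ke^{-2ak^2}$, together with
\begin{align*}
D(x)&=e^{-4ax^2}\im\big(U(x)\overline{V(x)}\big), & Q_{jk}&=\tfrac1{2i}e^{-a(j-k)^2}(u_j\overline{v_k}-v_j\overline{u_k}),\\
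K(x,\theta)&=\sum_{j,k}Q_{jk}e^{-a(2x-j-k)^2}e^{i(j-k)\theta}, & q_r&=\sup_{j+k=r}|Q_{jk}|,
\end{align*}
for $x,\theta\in\R$. Since $2(x-j)^2+2(x-k)^2=(2x-j-k)^2+(j-k)^2$, we have $D(x)=K(x,4bx)$.

Every pair can be written uniquely as $u=c'+d'$, $v=i(d'-c')$. It is trivial exactly when $c'\in\T d'$, and
\begin{equation}\label{eq:Q}
Q_{jk}=e^{-a(j-k)^2}\big(c'_j\overline{c'_k}-d'_j\overline{d'_k}\big).
\end{equation}

For the Gabor transform we choose
$$
a=\frac{\beta^2}{8\sigma^2},\qquad b=-\frac{\pi\beta^2\kappa}4 ,
$$
so that \eqref{eq:T} and \eqref{eq:lattice} give the same $T$. A Gaussian integral shows that
\begin{equation}\label{eq:gabor}
|\G f(\beta x,\omega)|^2=\pi\sigma^2e^{-2\pi^2\sigma^2\omega^2}\Big|\sum_kc_ke^{-2a(x-k)^2}e^{-\pi i\beta\omega k}\Big|^2 .
\end{equation}
If $f,g$ have defining sequences $c,d$, we use the pair given by $c_k'=c_ke^{-\pi i\beta\omega_0k}$ and $d_k'=d_ke^{-\pi i\beta\omega_0k}$. It is trivial exactly when $f$ and $g$ agree up to a global phase, and
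\begin{equation}\label{eq:dictionary}
\begin{split}
(|\G f|^2-|\G g|^2)(\beta x,\omega)&=\pi\sigma^2e^{-2\pi^2\sigma^2\omega^2}K(x,-\pi\beta(\omega-\omega_0)),\\
|\Sw f(\beta x)-\Sw g(\beta x)|&\asymp|D(x)| .
\end{split}
\end{equation}
The sequence $q$ measures the difference of the full spectrograms.

\begin{lemma}\label{lem:norms}
For every pair and every $p\in[1,\infty]$,
$$
\Big\|\sup_\theta|K(\cdot,\theta)|\Big\|_{L^p(\R)}\lesssim\|q\|_{\ell^p}\asymp\Big\|\big(\|K(\tfrac r2,\cdot)\|_{L^1[0,2\pi]}\big)_{r\in\Z}\Big\|_{\ell^p}.
$$
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app:norms}.
\end{proof}

\subsection{Elliptic functions and theta functions}

A meromorphic function $R$ that is real on $\R$ satisfies $R(\overline z)=\overline{R(z)}$. If it has period $\varpi$, it therefore also has period $\overline\varpi$, and so it is \emph{elliptic} with respect to $\Gamma$. We use this observation repeatedly.

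We say that $F$ \emph{vanishes on $N$ cosets} if its zero divisor dominates the sum of $N$ cosets of $\Gamma$, which need not be distinct.

\begin{lemma}\label{lem:jensen}
If $F\in\mathcal E$ vanishes on $N\ge1$ cosets and $F_n=o(e^{-4aTn^2/N})$ as $|n|\to\infty$, then $F=0$.
\end{lemma}
\begin{proof}
Suppose $F\ne0$. Put $G(w)=\sum F_nw^n$, and let $m(y)$ be the mean of $\log|G|$ on the circle $|w|=e^{4ay}$. Write the moduli of the zeros of $G$ in $\C\setminus\{0\}$ as $e^{4ay_l}$. Jensen's formula for an annulus gives, for $y>0$,
$$
m(y)+m(-y)-2m(0)=4a\sum_l(y-|y_l|)_+ .
$$
Each coset contributes a progression of numbers $y_l$ with step $2T$. For $y\in2T\N$, the sum over such a progression equals $y^2/(2T)$. For these $y$ we obtain
$$
m(y)+m(-y)\ge2m(0)+2aNy^2/T.
$$
On the other hand, completing the square gives $\sum_n|F_n|e^{4any}=o(e^{aNy^2/T})$ as $|y|\to\infty$. Hence $m(\pm y)-aNy^2/T\to-\infty$, a contradiction.
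\end{proof}

The Wronskian $W=U'V-UV'$ of $U,V\in\mathcal E$ has coefficients
\begin{equation}\label{eq:W}
W_r=2\zeta\sum_{j+k=r}(j-k)(U_jV_k-V_jU_k).
\end{equation}

\begin{lemma}\label{lem:wronski}
Let $U,V\in\mathcal E$ with $V\ne0$. If $U/V$ is elliptic and $W_r=o(e^{-aTr^2})$, then $U/V$ is constant.
\end{lemma}
\begin{proof}
Otherwise $R=U/V$ has degree $n\ge2$ on $\C/\Gamma$. By the Riemann--Hurwitz formula it has $2n\ge4$ critical points, counted with multiplicity. Since $W=V^2R'=-U^2(1/R)'$, the function $W\neq0$ vanishes on four cosets. This contradicts Lemma \ref{lem:jensen}.
\end{proof}

Our counterexamples are built from the theta function
$$
\Theta(z)=\sum_k(-1)^ke^{-4\zeta Tk^2}e^{4\zeta kz}\in\mathcal E .
$$
It vanishes at $z=T$, where the terms with indices $k$ and $1-k$ cancel. The next lemma is a form of the Talbot effect.

\begin{lemma}\label{lem:talbot}
There is $\lambda\in\T$ such that $\lambda e^{-ibx^2/T}\Theta(x)$ is real for all $x\in\R$.
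\end{lemma}
\begin{proof}
By Poisson summation, there is a constant $C\ne0$ with
$$
e^{-\zeta x^2/T}\Theta(x)=\sum_k(-1)^ke^{-\zeta(x-2Tk)^2/T}=C\sum_{n\ge0}e^{-\frac{\pi^2}{4\zeta T}(n+\frac12)^2}\cos\frac{(2n+1)\pi x}{2T}.
$$
By \eqref{eq:lattice}, the imaginary part of $\pi^2/(4\zeta T)$ is $\pm\frac\pi2$. Moreover $(n+\frac12)^2-\frac14=n(n+1)$ is even. So all coefficients of the cosine series are real multiples of one complex number.
\end{proof}

\section{Phase retrieval from a line}\label{sec:line}

\subsection{Uniqueness and linear reconstruction}

\begin{theorem}\label{thm:unique}
A pair with $D=0$ and $u_k,v_k=o(e^{-2a(T-1)k^2})$ is trivial. If $T\ge1$, there is a nontrivial pair with $D=0$ and $u_k,v_k=O(e^{-2a(T-1)k^2})$.
\end{theorem}
\begin{proof}
For the first statement we may assume $V\ne0$. The quotient $U/V$ is real on $\R$, hence elliptic. Since $U_k,V_k=o(e^{-2aTk^2})$, formula \eqref{eq:W} gives
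$$
|W_r|\le o(1)\,e^{-aTr^2}\sum_{\ell}|\ell|e^{-aT\ell^2}.
$$
By Lemma \ref{lem:wronski}, $U/V$ is a real constant.

For the second statement, choose $t\in\R$ with $\Theta(T+t)\Theta(T-t)\ne0$ and put
$$
U(z)=e^{-2ibt^2/T}\Theta(z+t)\Theta(z-t),\qquad V(z)=\Theta(z)^2 .
$$
These functions are linearly independent, because $V\ne0$ and $V(T)=0\ne U(T)$. By Lemma \ref{lem:talbot}, $U\overline V$ is real on $\R$. Finally,
$$
|U_r|\le\sum_{j+k=r}e^{-4aT(j^2+k^2)+4at(j-k)}\le Ce^{-2aTr^2},
$$
and the same bound holds for $V_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
By \eqref{eq:dictionary}, the spectrograms coincide on $\mathcal L$ exactly when $D=0$. So (3) restates Theorem \ref{thm:unique}. The $o$-condition holds for all bounded sequences if $T<1$, and for all $\ell^p$-sequences with $p<\infty$ if $T=1$. The counterexample is bounded if $T=1$ and summable if $T>1$. This gives (1) and (2).
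\end{proof}

Lines parallel to the axes already fail for sums of two Gaussians. On the line $\omega=\omega_0$, take $(c_0',c_1')=(1,i)$ and $(d_0',d_1')=(1,-i)$. On a vertical line, use $|1+2e^{i\theta}|=|2+e^{i\theta}|$ in \eqref{eq:gabor}.

\begin{remark}
For $T<1$ the signal can be found from a linear equation. Let $F\in\mathcal E\setminus\{0\}$ have coefficients $c_k'e^{-2ak^2}$. The data give $E(z)=F(z)\overline{F(\overline z)}$ on $\R$, hence on $\C$. The second factor has period $\overline\varpi$. Therefore $G\in\mathcal E$ satisfies
$$
E(z)G(z+\overline\varpi)=E(z+\overline\varpi)G(z)
$$
if and only if $G/F$ is elliptic. By Lemma \ref{lem:wronski}, the solutions with $G_k=O(e^{-2ak^2})$ are exactly the multiples of $F$.
\end{remark}

\subsection{Stability}

The formula $D(x)=K(x,4bx)$ is a Gabor expansion with coefficients $Q_{jk}$, over a lattice of density $\pi/(2|b|)$. For small slopes this system is highly redundant, so we must use the fact that $Q$ comes from a matrix of rank two. Put
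$$
\Delta_{jk}=\tfrac12\big(|u_jv_k-v_ju_k|+|u_j\overline{v_k}-v_j\overline{u_k}|\big),\qquad \Pi_{jk}=e^{-a(j-k)^2}\Delta_{jk}.
$$
The matrix $\Pi$ is bounded and symmetric, and $|Q_{jk}|\le\Pi_{jk}$. Expanding real parts shows that
\begin{equation}\label{eq:minor}
\Delta_{jk}=\max_{\phi,\chi}\big(\phi(u_j)\chi(v_k)-\phi(v_j)\chi(u_k)\big),
\end{equation}
where $\phi$ and $\chi$ run through the maps $z\mapsto\re(\lambda z)$, $\lambda\in\T$.

Let $j_0\ge k_0$ and $\Pi_{j_0k_0}>0$. We call $\mu=\Pi_{j_0k_0}$ the \emph{height}, $L=j_0-k_0$ the \emph{lag} and $x_0=\frac12(j_0+k_0)$ the \emph{centre} of this entry. We write $w(m,n)=\Pi_{j_0+m,k_0+n}/\mu$.

\begin{lemma}\label{lem:local}
There are $A,B\in\mathcal E$ such that, for $x\in\R$ and $m,n\in\Z$,
\begin{gather}
D(x_0+x)=\mu e^{-4ax^2}\im\big(e^{4ibLx}A(x)\overline{B(x)}\big),\label{eq:loc1}\\
|A_0|=|B_0|=1,\qquad |A_m|\le e^{-am^2}w(m,0),\qquad|B_n|\le e^{-an^2}w(0,n),\label{eq:loc2}\\
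|A_mB_n-B_{m+L}A_{n-L}|+|A_m\overline{B_n}-B_{m+L}\overline{A_{n-L}}|=2e^{-a(m+n)^2}w(m,n).\label{eq:loc3}
\end{gather}
\end{lemma}
\begin{proof}
Let $\phi,\chi$ attain the maximum in \eqref{eq:minor} at $(j_0,k_0)$, and let $\delta=\Delta_{j_0k_0}=\mu e^{aL^2}$. Define
$$
u'=\frac{\chi(v_{k_0})u-\chi(u_{k_0})v}\delta,\qquad v'=\frac{\phi(u_{j_0})v-\phi(v_{j_0})u}\delta .
$$
This is a real substitution with determinant $1/\delta$, so it divides both $D$ and $\Delta$ by $\delta$. By \eqref{eq:minor} we have $|u_j'|\le\Delta_{jk_0}/\delta$ and $|v_k'|\le\Delta_{j_0k}/\delta$. Also $\phi(u'_{j_0})=\chi(v'_{k_0})=1$. Set
$$
\gamma_j=e^{aL^2/2-2a(j-x_0)^2+4ibjx_0},\qquad A_m=\gamma_{j_0+m}u'_{j_0+m},\qquad B_n=\gamma_{k_0+n}v'_{k_0+n}.
$$
For $j=j_0+m$ and $k=k_0+n$ one has
$$
|\gamma_j\gamma_k|=e^{aL^2-a(j-k)^2-a(m+n)^2},\qquad|\gamma_{j_0}|=|\gamma_{k_0}|=1.
$$
This gives \eqref{eq:loc2} and \eqref{eq:loc3}. Finally,
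\begin{align*}
\sum_ju_j'e^{-2a(x_0+x-j)^2+4ibj(x_0+x)}&=e^{-aL^2/2-2ax^2+2aLx+4ibj_0x}A(x),\\
\sum_kv_k'e^{-2a(x_0+x-k)^2+4ibk(x_0+x)}&=e^{-aL^2/2-2ax^2-2aLx+4ibk_0x}B(x).
\end{align*}
Multiply the first line by the conjugate of the second and take imaginary parts. The left side becomes $D(x_0+x)/\delta$, which proves \eqref{eq:loc1}.
\end{proof}

\begin{definition}
The entry $(j_0,k_0)$ is a \emph{peak} if $w(m,n)\le2(1+|m|+|n|)^7$ for all $m,n$. It is a \emph{flat peak} if $w(m,n)\le2\big(1+\frac{|m|+|n|}{1+L}\big)^7$ for all $m,n$.
\end{definition}

By \eqref{eq:loc2}, every sequence of peaks, taken from arbitrary pairs, has a subsequence along which $A$ and $B$ converge to nonzero elements of $\mathcal E$. The convergence is coefficientwise and locally uniform on $\C$.

\begin{proposition}\label{prop:peak}
Let $T<1$. There are $M,c_*>0$ such that every peak of every pair satisfies
$$
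\int_{-M}^M|D(x_0+x)|\,dx\ge c_*\mu .
$$
\end{proposition}
\begin{proof}
Otherwise there are peaks with lags $L_\nu$ and functions $A^\nu\to A$, $B^\nu\to B$ such that
$$
h_\nu(x)=\im\big(e^{4ibL_\nu x}A^\nu(x)\overline{B^\nu(x)}\big)\to0\quad\text{in }L^1_{\rm loc}(\R).
$$
The $h_\nu$ are uniformly bounded on $[0,1]$, so $\int_0^1h_\nu^2\to0$. If $L_\nu\to\infty$, the Riemann--Lebesgue lemma shows that these integrals tend to $\frac12\int_0^1|AB|^2>0$ instead. We may therefore assume that $L_\nu=L$ is constant.

Put $U=e^{4\zeta Lz}A$ and $V=B$. Then $U/V$ is real on $\R$, hence elliptic. Let
$$
Y_{mn}=|U_{m+L}V_n-V_{m+L}U_n|=|A_mB_n-B_{m+L}A_{n-L}|.
$$
By \eqref{eq:loc3} we have $Y_{mn}\le4(1+|m|+|n|)^7e^{-a(m+n)^2}$. By \eqref{eq:loc2} we have $Y_{mn}\le C_Le^{-a(m^2+n^2)/2}$. Take the geometric mean of these bounds with weights $\vartheta\in(T,1)$ and $1-\vartheta$, and insert it in \eqref{eq:W}. This gives
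$$
W_r=O(e^{-a\vartheta(r-L)^2})=o(e^{-aTr^2}).
$$
By Lemma \ref{lem:wronski}, $U=\rho V$ with $\rho\in\R$. Thus $A_0=\rho B_L$ and $A_{-L}=\rho B_0$. The left side of \eqref{eq:loc3} at $m=n=0$ then tends to zero along our sequence, while the right side equals $2$.
\end{proof}

\begin{theorem}\label{thm:stable}
If $T<1$, then $\|q\|_{\ell^p}\asymp\|D\|_{L^p(\R)}$ for all pairs and all $p\in[1,\infty]$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:norms} gives $\|D\|_{L^p}\lesssim\|q\|_{\ell^p}$. For the converse put $I_r=\int_{-M}^M|D(\frac r2+x)|\,dx$, so that $\|I\|_{\ell^p}\lesssim\|D\|_{L^p}$. Given $(j,k)$ with $\Pi_{jk}>0$, choose $(j_0,k_0)$ maximizing
$$
\Pi_{j_0k_0}(1+|j_0-j|+|k_0-k|)^{-7}.
$$
The maximum exists because $\Pi$ is bounded. By the triangle inequality, $(j_0,k_0)$ or $(k_0,j_0)$ is a peak. Proposition \ref{prop:peak} yields
$$
\Pi_{jk}\le c_*^{-1}\sum_r(1+|r-j-k|)^{-7}I_r .
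$$
The same bound holds for $q_{j+k}$, and Young's inequality finishes the proof.
\end{proof}

Theorem \ref{thmB} follows from Theorem \ref{thm:stable}, Lemma \ref{lem:norms} and \eqref{eq:dictionary}.

\section{Equispaced samples on a line}\label{sec:samples}

In the setting of Section \ref{sec:model}, a \emph{grid of step $\alpha$} is a set $X=x_1+\alpha\Z$, and its rate is $\varrho=\pi/(4|b|\alpha)$. After the scaling by $\beta$ in \eqref{eq:dictionary}, this is the rate of Theorem \ref{thmC}.

\subsection{Aliasing}

\begin{proposition}\label{prop:alias}
Let $X$ be a grid. If $T>\frac12$ or if $\varrho$ is rational, there is a nontrivial pair of summable sequences with $D=0$ on $X$.
\end{proposition}
\begin{proof}
Let $T>\frac12$. Take $t=\pi T/(4b\alpha)$ and
$$
U(z)=e^{-\pi ix_1/\alpha}\Theta(z+t),\qquad V(z)=\Theta(z-t).
$$
By Lemma \ref{lem:talbot}, $U(x)\overline{V(x)}$ equals $e^{\pi i(x-x_1)/\alpha}$ times a real-valued analytic function which is not identically zero. So $D$ vanishes on $X$ but not on $\R$. The coefficients satisfy $|u_k|,|v_k|\le e^{-2a(2T-1)k^2+4a|tk|}$.

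If $\varrho=\ell/n$ with $\ell,n\in\N$, take $U(z)=e^{4\zeta\ell(z-x_1)}$ and $V=1$. Then $D$ is a positive function times $\sin(4b\ell(x-x_1))$, and $4|b|\ell=\pi n/\alpha$.
\end{proof}

\subsection{A sampling inequality}

On a grid, the fast oscillation $e^{4ibLx}$ in \eqref{eq:loc1} can look like a slow one, so the proof of Proposition \ref{prop:peak} does not carry over. We argue by descent on the lag. From a peak that the grid almost misses, we construct a second pair all of whose lags are smaller.

Let $T<\frac12$ and put $c_0=c_*/(4M(1+M)^4)$.

\begin{proposition}\label{prop:descent}
There is $\varrho_0$ with the following property. If a grid $X$ has a rate $\varrho\ge\varrho_0$ that satisfies \textbf{(D)}, then every flat peak of every pair satisfies
\begin{equation}\label{eq:claim}
\sup_{x\in X}\frac{|D(x)|}{(1+|x-x_0|)^4}\ge\frac{c_0\mu}{(1+L)^3}.
\end{equation}
\end{proposition}
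\begin{proof}
Suppose that \eqref{eq:claim} fails for a sequence of steps $\alpha_\nu\to0$ whose rates satisfy \textbf{(D)}. For each $\nu$ choose, among all pairs and all grids of step $\alpha_\nu$, a counterexample with the \emph{smallest} lag $L_\nu$. Let $A^\nu,B^\nu$ be given by Lemma \ref{lem:local}, and let $X_\nu$ be the grid translated by $-x_0$. We pass to subsequences freely. Constants $C$ do not depend on $\nu$.

\textbf{Step 1: The lags tend to infinity.} If $L_\nu$ were bounded along a subsequence, the functions $D(x_0+\cdot)/\mu$ would be equicontinuous on $[-M,M]$, by \eqref{eq:loc1} and \eqref{eq:loc2}. By Proposition \ref{prop:peak}, the maximum of their modulus there is at least $c_*/(2M)$. Since $\alpha_\nu\to0$, inequality \eqref{eq:claim} would hold for large $\nu$. Hence $L_\nu\to\infty$.

\textbf{Step 2: Aliasing and truncation.} Write
$$
4bL_\nu=\xi_\nu+\frac{\pi n_\nu}{\alpha_\nu},\qquad n_\nu\in\Z,\quad|\xi_\nu|\le\frac\pi{2\alpha_\nu}.
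$$
On $X_\nu$ we have $e^{4ibL_\nu x}=\pm\lambda_\nu e^{i\xi_\nu x}$ for a constant $\lambda_\nu\in\T$, which we absorb into $A^\nu$. We then delete from $A^\nu$ and $B^\nu$ all coefficients with index $|m|>L_\nu/4$, keeping the notation.

Before the deletion, for $|m|,|n|\le L_\nu/4$, flatness and \eqref{eq:loc2} give $w(m,n)\le C$ and
$$
|B^\nu_{m+L_\nu}A^\nu_{n-L_\nu}|\le Ce^{-9aL_\nu^2/8}\le Ce^{-a(m+n)^2}.
$$
By \eqref{eq:loc2} and \eqref{eq:loc3}, the truncated functions therefore satisfy, for all $m,n$,
$$
|A^\nu_m|,|B^\nu_m|\le Ce^{-am^2},\qquad|A_m^\nu B_n^\nu|\le Ce^{-a(m+n)^2}.
$$
Now sum over $m+n=r$. Use the second bound if $|m-n|\le2|r|$. Otherwise use the first, together with $m^2+n^2\ge r^2+(m-n)^2/4$. This gives the first of the following estimates, and the second follows from it:
\begin{equation}\label{eq:product}
\sum_{m+n=r}|A_m^\nu B_n^\nu|\le C(1+|r|)e^{-ar^2},\qquad e^{-4ax^2}|A^\nu(x)B^\nu(x)|\le C(1+|x|)\quad(x\in\R).
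\end{equation}
We claim that
\begin{equation}\label{eq:small}
e^{-4ax^2}\big|\im\big(e^{i\xi_\nu x}A^\nu(x)\overline{B^\nu(x)}\big)\big|\le CL_\nu^{-3}(1+|x|)^4\qquad(x\in X_\nu).
\end{equation}
For $|x|>L_\nu/32$ this follows from \eqref{eq:product}. For $|x|\le L_\nu/32$ it held before the deletion, because \eqref{eq:claim} fails. In this range the deletion changes the left side by at most
$$
C\sum_{\max(|m|,|n|)>L_\nu/4}(1+|m|)^7(1+|n|)^7e^{4ax^2-a(m-2x)^2-a(n-2x)^2}\le CL_\nu^{14}e^{-aL_\nu^2/32}.
$$
This proves \eqref{eq:small}.

We may assume that $A^\nu\to A\ne0$ and $B^\nu\to B\ne0$. Since $T<\frac12$, estimate \eqref{eq:product} and Lemma \ref{lem:jensen} show that
\begin{equation}\label{eq:twocosets}
AB\text{ does not vanish on two cosets.}
\end{equation}

\textbf{Step 3: The first limit.} Suppose that $|\xi_\nu|\to\infty$. Since $|\xi_\nu|\alpha_\nu\le\frac\pi2$, every $x\in\R$ is the common limit of points $x_\nu',x_\nu''\in X_\nu$ with
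$$
\tfrac\pi4\le|\xi_\nu(x_\nu'-x_\nu'')|\le\tfrac{3\pi}4.
$$
Applying \eqref{eq:small} at both points forces $A(x)\overline{B(x)}=0$ for every $x$, which is impossible. So we may assume $\xi_\nu\to\xi\in\R$.

The grids become dense, so by \eqref{eq:small} the function $R=e^{i\xi z}A/B$ is real on $\R$. Its logarithmic derivative is real on $\R$ and has period $\varpi$, hence is elliptic. The residues of an elliptic function sum to zero. Thus if $R$ had a zero or a pole, it would have both a coset of zeros and a coset of poles, contrary to \eqref{eq:twocosets}. It follows that $R'/R$ is a real constant. Since $A/B$ has period $\varpi$, we conclude that
$$
A=\rho\,e^{4\zeta m_0z}B,\qquad\xi=-4bm_0,\qquad\text{with }\rho\in\R\setminus\{0\},\ m_0\in\Z .
$$
Put
$$
\epsilon_\nu=\xi_\nu+4bm_0=4b(L_\nu+m_0)-\frac{\pi n_\nu}{\alpha_\nu}.
$$
Then $\epsilon_\nu\to0$. For large $\nu$ the integer $n_\nu$ is therefore nonzero and has the sign of $b$, and \textbf{(D)} gives $|\epsilon_\nu|\ge4|b|(L_\nu+m_0)^{-2}$. In particular,
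\begin{equation}\label{eq:eps}
L_\nu^{-3}=o(|\epsilon_\nu|).
\end{equation}

\textbf{Step 4: Descent.} Define
$$
U^\nu(z)=e^{i\xi_\nu m_0/2-am_0^2-4\zeta m_0z}A^\nu(z+\tfrac{m_0}2),\qquad V^\nu(z)=B^\nu(z+\tfrac{m_0}2).
$$
Then $V^\nu\to V=B(\cdot+\frac{m_0}2)$ and $U^\nu\to\rho'V$, where $\rho'=\rho e^{am_0^2}$. On the grid $X_\nu'=X_\nu-\frac{m_0}2$, estimate \eqref{eq:small} becomes
\begin{equation}\label{eq:small2}
e^{-4ax^2}\big|\im\big(e^{i\epsilon_\nu x}U^\nu(x)\overline{V^\nu(x)}\big)\big|\le CL_\nu^{-3}(1+|x|)^4 .
\end{equation}
Likewise \eqref{eq:product} gives $e^{-4ax^2}|U^\nu(x)V^\nu(x)|\le C(1+|x|)$.

The functions $U^\nu,V^\nu$ belong to a pair supported in $|k|\le L_\nu/4+|m_0|$. Denote its quantities by $D^\nu$ and $\Pi^\nu$. From $|e^{i\epsilon_\nu x}-1|\le|\epsilon_\nu x|$, \eqref{eq:eps} and \eqref{eq:small2} we get
\begin{equation}\label{eq:Dnu}
|D^\nu(x)|\le C|\epsilon_\nu|(1+|x|)^4\qquad(x\in X_\nu').
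\end{equation}
If $\Pi^\nu\ne0$, choose $j'\ge k'$ maximizing $\Pi^\nu_{jk}(1+|j|+|k|)^{-7}$. This entry is a flat peak, because $|j'|+|k'|\ge j'-k'$. Its lag is at most $L_\nu/2+2|m_0|$, which is less than $L_\nu$ for large $\nu$. By the minimality of $L_\nu$, it satisfies \eqref{eq:claim} on $X_\nu'$. Together with \eqref{eq:Dnu} this yields
$$
\Pi^\nu_{j'k'}\le C|\epsilon_\nu|(1+j'-k')^3(1+|j'+k'|)^4.
$$
By the choice of $(j',k')$,
\begin{equation}\label{eq:Pinu}
\Pi_{jk}^\nu\le C|\epsilon_\nu|(1+|j|+|k|)^7\qquad\text{for all }j,k .
\end{equation}
This also holds if $\Pi^\nu=0$.

\textbf{Step 5: The second limit.} We have $|V_0^\nu|=1$. Put
$$
\rho_\nu=\re\big(U_0^\nu\overline{V_0^\nu}\big),\qquad H^\nu=(U^\nu-\rho_\nu V^\nu)/\epsilon_\nu ,
$$
so that $\rho_\nu\to\rho'$. Apply \eqref{eq:minor} with $k=0$ and $\chi(z)=\re(z\overline{V_0^\nu})$, and then \eqref{eq:Pinu}. We obtain
$$
|H_j^\nu|\le e^{-aj^2}\Pi^\nu_{j0}/|\epsilon_\nu|\le C(1+|j|)^7e^{-aj^2}.
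$$
So we may assume that $H^\nu\to H\in\mathcal E$ locally uniformly. Now
$$
\frac1{\epsilon_\nu}\im\big(e^{i\epsilon_\nu x}U^\nu\overline{V^\nu}\big)=\rho_\nu\frac{\sin\epsilon_\nu x}{\epsilon_\nu}|V^\nu|^2+\im\big(e^{i\epsilon_\nu x}H^\nu\overline{V^\nu}\big)
$$
converges locally uniformly on $\R$ to $\rho'x|V|^2+\im(H\overline V)$. By \eqref{eq:eps} and \eqref{eq:small2}, this limit is zero. In other words,
$$
h(z)=\frac{H(z)}{V(z)}+i\rho'z
$$
is real on $\R$. Its derivative has period $\varpi$ and is therefore elliptic.

If $h'$ had a pole, then $B$ would vanish on a coset, and $AB=\rho e^{4\zeta m_0z}B^2$ would violate \eqref{eq:twocosets}. So $h'$ is constant. Then $H/V$ is affine and periodic, hence constant, and $h'=i\rho'$. This is impossible, since $h$ is real on $\R$ and $\rho'\in\R\setminus\{0\}$.
\end{proof}

\begin{theorem}\label{thm:sampling}
Let $T<\frac12$ and let $X$ be as in Proposition \ref{prop:descent}. Then every pair satisfies
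$$
|Q_{jk}|\le\frac2{c_0}(1+|j-k|)^3\sup_{x\in X}|D(x)|\qquad(j,k\in\Z).
$$
\end{theorem}
\begin{proof}
We may assume $\Pi\ne0$. Choose $j_0\ge k_0$ at which $\Pi_{jk}(1+|j-k|)^{-3}$ is at least half of its supremum. This entry is a flat peak, so \eqref{eq:claim} applies to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
Part (2) is Proposition \ref{prop:alias}. For part (1) let $\delta=\sup_X|\Sw f-\Sw g|$. Theorem \ref{thm:sampling}, \eqref{eq:Q} and \eqref{eq:dictionary} give
$$
|c_j\overline{c_k}-d_j\overline{d_k}|\lesssim(1+|\ell|)^3e^{a\ell^2}\delta,\qquad\ell=j-k.
$$
Multiplying out the Gaussians, we have
$$
f_\omega(t)-g_\omega(t)=\sum_{j,k}(c_j\overline{c_k}-d_j\overline{d_k})\,e^{-2a(\ell+\omega/\beta)^2}e^{-(t-\omega/2-\beta(j+k)/2)^2/\sigma^2}.
$$
For fixed $\ell$, the last factor has a uniformly bounded sum over $k$. Moreover,
$$
a\ell^2-2a\Big(\ell+\frac\omega\beta\Big)^2=\frac{\omega^2}{4\sigma^2}-a\Big(\ell+\frac{2\omega}\beta\Big)^2.
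$$
Summation over $\ell$ gives the stated bound.
\end{proof}

The phase synchronization of \cite{GL,CWX} now gives stability for the signal.

\begin{corollary}\label{cor:P}
In the situation of Theorem \ref{thmC}\,(1), let $p_1<\dots<p_J$, $J\ge2$, satisfy $|f(p_j)|\ge\gamma>0$ and $p_{j+1}-p_j\le r$. Put $I=[p_1-r,p_J+r]$. Then for every $g\in V_\beta^\infty(\varphi)$,
$$
\min_{\tau\in\T}\|f-\tau g\|_{L^\infty(I)}\lesssim J(1+r)^3e^{\frac{r^2}{4\sigma^2}}\frac{\|f\|_{L^\infty(I)}}{\gamma^2}\sup_{x\in X}|\Sw f(x)-\Sw g(x)| .
$$
\end{corollary}
\begin{proof}
The proof is given in Appendix \ref{app:P}.
\end{proof}

\subsection{Beyond the Gabor transform}

The results on pairs hold for every $\zeta$ with $a>0$ and $b\ne0$. They therefore apply to the modulus of a function in any shift-invariant space with a non-real Gaussian generator $e^{-2\zeta x^2}$. Fresnel propagation produces such generators.

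\begin{proof}[Proof of Theorem \ref{thmD}]
Let $2\zeta=\pi\beta^2/(2\pi\sigma^2+it)$. Then $\mathcal D_t\varphi(\beta x)=C_te^{-2\zeta x^2}$ with $C_t\ne0$, and so
$$
|\mathcal D_tf(\beta x)|=|C_t|\,e^{-2ax^2}\Big|\sum_kc_ke^{-2ibk^2}e^{-2ak^2}e^{4\zeta kx}\Big| .
$$
For the pair given by $c_k'=c_ke^{-2ibk^2}$ and $d_k'=d_ke^{-2ibk^2}$ we get
$$
(|\mathcal D_tf|^2-|\mathcal D_tg|^2)(\beta x)=|C_t|^2D(x).
$$
Here $a=a_t$ and $\varpi=(2\pi i\sigma^2-t)/\beta^2$, so $T=|t|/\beta^2$. The assertions follow from Theorems \ref{thm:unique}, \ref{thm:stable} and \ref{thm:sampling} and Proposition \ref{prop:alias}.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:norms}}\label{app:norms}

Fix $r\in\Z$. The Hermitian matrix
$$
P_{jk}=Q_{jk}e^{-a(j+k-r)^2}=\tfrac1{2i}(u_j\overline{v_k}-v_j\overline{u_k})e^{-2a(j-r/2)^2}e^{-2a(k-r/2)^2}
$$
has rank at most two. By Schur's test, its norm on $\ell^2$ is at most $\sum_ne^{-a(n-r)^2}q_n$. The sum $\sum_j|P_{j,r-j}|$ is at most the trace norm of $P$, so
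$$
\sum_{j+k=r}|Q_{jk}|\le2\sum_ne^{-a(n-r)^2}q_n .
$$
Hence $\sup_\theta|K(x,\theta)|\lesssim\sum_ne^{-a(2x-n)^2/2}q_n$. This bounds both norms of $K$ in the lemma by a multiple of $\|q\|_{\ell^p}$.

Conversely, the $\ell$-th Fourier coefficient of $K(n+\frac\ell2,\cdot)$ is $\sum_kQ_{k+\ell,k}e^{-4a(n-k)^2}$. The symbol $\sum_ne^{-4an^2}e^{in\theta}$ is positive, by Poisson summation. By Wiener's lemma, the sequence $(e^{-4an^2})_n$ has a convolution inverse $h\in\ell^1(\Z)$. Therefore
$$
q_r\le\sum_n|h_n|\,\|K(\tfrac r2-n,\cdot)\|_{L^1[0,2\pi]},
$$
and Young's inequality gives the remaining bound. \qed

\subsection{Proof of Corollary \ref{cor:P}}\label{app:P}

Let $E=\sup_{|\omega|\le r}\|f_\omega-g_\omega\|_\infty$ and $N=\|f\|_{L^\infty(I)}\ge\gamma$. By Theorem \ref{thmC} it suffices to bound the left side by $3JNE/\gamma^2$. If $E>\gamma^2/2$, then $|f-g|\le2N+\sqrt E\le6NE/\gamma^2$ on $I$, and we are done.

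Otherwise $|g(p_j)|\ge\gamma/\sqrt2$ and $\big||f(p_j)|-|g(p_j)|\big|\le E/\gamma$. Choose $\tau_j\in\T$ with $\tau_jf(p_j)/g(p_j)>0$. For $|t-p_j|\le r$ we have $\big|\tau_jf(t)|f(p_j)|-g(t)|g(p_j)|\big|\le E$, and hence
$$
|\tau_jf(t)-g(t)|\le3NE/\gamma^2 .
$$
The number $\tau_{j+1}/\tau_j$ is the quotient of the phases of $g(p_{j+1})\overline{g(p_j)}$ and $f(p_{j+1})\overline{f(p_j)}$. Thus $|\tau_{j+1}-\tau_j|\le2E/\gamma^2$, and $|\tau_1f-g|\le(2J+1)NE/\gamma^2$ on $I$. \qed

\end{document}
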